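# Case-deletion importance sampling weights: Exact tails and limit laws for arbitrary priors on the mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Posterior draws are routinely reweighted to learn what would happen if some observations were removed. For the normal linear model, Epifani, MacEachern and Peruggia determined which moments of the weights are finite, apart from boundary cases. We determine the tail of the weights up to a factor $1+o(1)$. With an inverse gamma prior on the error variance, the tail is regularly varying for every proper prior on the mean, whatever its support, smoothness or rate of decay. The mean may be nonlinear, the design may have any rank, and the result extends to common nonconjugate priors on the variance. For the linear model we settle all boundary cases of the moment problem, and we find the power of the logarithm in the tail in every case under the noninformative prior. These results give the convergence rate and the limit law of case-deleted estimators when the variance of the weights is infinite.

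## 1. Introduction

Influence diagnostics and cross-validation both require the posterior distribution that results when some cases are left out. Refitting the model for each deletion is expensive, so draws from the full posterior are usually weighted by $W$, the reciprocal of the likelihood of the omitted cases. The accuracy of the resulting estimates is governed by the upper tail of $W$. When $W$ has finite variance, the standard theory of [7] and [15] is available.

Conditions for a finite variance in the normal linear model were found in [12] for the deletion of one case. Theorem 3.1 of [5] treats any set of cases and any moment $r>1$, in terms of leverage, sample size and an adjusted residual sum of squares. It assumes a design of full column rank and a prior density with full support, and it leaves open the cases of equality in the leverage and residual conditions. In [14] the variance criterion is extended to designs with more columns than rows, for a normal prior and a known error variance. Moment conditions for normal proposals in latent Gaussian models appear in [13].

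Moment conditions do not show that a tail has Pareto form, and they do not describe an estimator whose variance is infinite. Both matters are important in current practice, which fits a generalized Pareto distribution to the largest weights and draws conclusions from the fitted shape [16, 17]. The closest work on limit laws is [18], where one-sided stable limits are illustrated for the harmonic mean estimator, which corresponds to deleting every case.

In this article we strengthen the theorem of [5] from a statement about moments to an asymptotic formula for $P(W>t)$, and we remove its assumptions on the design and on the prior for the coefficients. The formula shows that an unknown error variance makes the tail regularly varying, however irregular the prior on the mean may be. For the linear model we also obtain a necessary and sufficient moment condition with no excluded cases. In the typical situation, deletion of case $i$ gives

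$$P(W>t)\sim C\,t^{-r^*}(\log t)^{(n+2\alpha-k-r^*)/2-1},\qquad \frac1{r^*}=h_{ii}+\frac{e_i^2}{\mathrm{RSS}+2/\beta}.$$

Here there are $n$ observations and $k$ coefficients, $h_{ii}$ and $e_i$ are the leverage and the residual, and $\sigma^2\sim IG(\alpha,\beta)$.

Two practical consequences follow. The generalized Pareto approximation is asymptotically correct in these models, with shape $1/r^*$. Also, the estimator of the conditional predictive ordinate (CPO) has a known limiting behavior for every value of $r^*$. Our contribution is the analysis of the tail. The passage from tails to limit laws uses established methods.

Section 2 sets up the model. Section 3 contains the general tail theorem, and Section 4 specializes it to the linear model. Limit laws are derived in Section 5, and Section 6 discusses the scope of the results. All proofs are in the appendix.

## 2. Notation and preliminary results

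Let $\theta$ range over a measurable space, let $\mu(\theta)\in\mathbb R^n$ be measurable, and suppose that

$$Y\mid\theta,\sigma^2\sim N(\mu(\theta),\sigma^2\mathbf I).$$

Write $\tau=1/\sigma^2$. We restrict only the way in which the prior depends on $\tau$.

**Definition 2.1.** A positive measurable function $h(\theta,\tau)$ is *tame* if there is a constant $K$ such that $h(\theta,x\tau)\le\max(x,1/x)^K\,h(\theta,\tau)$ for all $\theta$ and all $x,\tau>0$.

A smooth positive function is tame when $\tau\,\partial\log h/\partial\tau$ is bounded. We consider priors of the form

$$\ell(\theta,\tau)\,e^{-\tau b(\theta)}\,\nu(d\theta)\,\frac{d\tau}{\tau},\tag{2.1}$$

where $\ell$ is tame, $b\ge0$ is measurable, and $\nu$ is any nonzero $\sigma$-finite measure. The posterior is always assumed to be proper. The class includes the following priors.

- The prior $\sigma^2\sim IG(\alpha,\beta)$, parametrized as in [5], has $\ell=\tau^\alpha$ and $b=1/\beta$.
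- The prior $d\sigma^2/\sigma^2$ has $\ell=1$ and $b=0$.
- A half-$t$ prior on $\sigma$ with $2\alpha$ degrees of freedom has $b=0$ and $\ell=\tau^\alpha(1+A\tau)^{-\alpha-1/2}$ for some $A>0$.
- Normal scale mixtures whose variances are proportional to $\sigma^2$ are covered by including the latent scales in $\theta$ and the quadratic form of the prior in $b(\theta)$.

Let $\mathcal I$ be the set of deleted cases, with cardinality $I\ge1$. Put

$$c=\frac I2,\qquad D(\theta)=\frac12\sum_{i\in\mathcal I}\{y_i-\mu_i(\theta)\}^2,\qquad S(\theta)=b(\theta)+\frac12|y-\mu(\theta)|^2,$$

and $f=\tau^{n/2}\ell$. Then $0\le D\le S$ and $f$ is tame. The posterior and the unnormalized weight are

$$P(d\theta,d\tau)=Z^{-1}f(\theta,\tau)e^{-\tau S}\,\nu(d\theta)\frac{d\tau}\tau,\qquad W=\tau^{-c}e^{\tau D},\tag{2.2}$$

where $Z$ is the normalizing constant. The symbol $E$ denotes expectation under $P$, and $C$ denotes a positive finite constant that may change from line to line.

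Let $R=S/D\ge1$, with $R=\infty$ where $D=0$. Define

$$r_1=\operatorname*{ess\,inf}_{\nu}R,\qquad r_2=\sup\{r\ge0:E\tau^{-cr}<\infty\},\qquad r^*=\sup\{r\ge0:EW^r<\infty\}.$$

The last quantity is the moment index used in [5].

**Lemma 2.1.** *Let $0<r<\rho<\infty$ and $j\in\mathbb R$. For measurable $h(\theta)\ge0$,*

$$E[W^r\tau^jh(\theta);\,R\ge\rho]\le C\,E[\tau^{j-cr}h(\theta)].$$

*Moreover, $EW^r=\infty$ for $r>r_1$, and $r^*=\min(r_1,r_2)$.*

The tail of $W$ is *regularly varying with index $-r$* if $P(W>xt)/P(W>t)\to x^{-r}$ as $t\to\infty$ for each $x>0$. For $r>0$, this is the condition under which rescaled excesses over high thresholds converge to the generalized Pareto law with shape $1/r$.

## 3. A normal model with an arbitrary mean

A weight can be large because the deleted cases have large standardized residuals, or because $\sigma$ is large. The indices $r_1$ and $r_2$ correspond to these two causes, and the smaller index decides the form of the tail.

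**Theorem 3.1.** *Let the prior have the form (2.1), and write $u=\log t$.*

*(i) Suppose that $r_1<r_2$, and fix any $\rho\in(r_1,r_2)$. As $t\to\infty$,*

$$P(W>t)\sim\frac1{Zr_1u}\int_{R\le\rho}f\Big(\theta,\frac uD\Big)\Big(\frac uD\Big)^{-cR}e^{-uR}\,\nu(d\theta),\tag{3.1}$$

*and this tail is regularly varying with index $-r_1$.*

*(ii) Suppose that $\nu$ is a probability measure and that, for some $\alpha>0$, the function $\tau^{-\alpha}\ell(\theta,\tau)$ is bounded and tends to $1$ as $\tau\to0$ for each $\theta$. Put $a=n/2+\alpha$. Then $r_2=a/c$. If $r_2\le r_1$, then*

$$P(W>t)\sim\frac{t^{-r_2}}{aZ}.\tag{3.2}$$

*In particular, let $\theta$ have any proper prior, independent of an inverse gamma prior on $\sigma^2$ or a half-$t$ prior on $\sigma$. Then the tail of $W$ is regularly varying with index $-r^*$.*

*Remark* 3.1. The measure $\nu$ may be discrete, singular or of spike-and-slab type. The conclusion depends on the variance being unknown. To see this, take $\sigma=1$, $y=0$, $\mu_i(\theta)=\theta$, $I=1$, and a prior whose support is the integers. Then $W$ takes only the values $e^{j^2/2}$, $j=0,1,\ldots$, so $P(W>2t)=P(W>t)$ for arbitrarily large $t$.

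*Remark* 3.2. The proof uses only (2.2), the tameness of $f$, and $0\le D\le S$. It therefore applies to errors with density proportional to $\tau^{1/p}\exp(-\tau|x|^p)$, including Laplace errors. One takes $c=I/p$, $f=\tau^{n/p}\ell$ and $a=n/p+\alpha$, and forms $D$ and $S$ from $p$th powers of the absolute residuals.

Some common priors on $\sigma$ decay too quickly to be tame. The next result covers them.

**Corollary 3.1.** *Suppose that a prior (2.1) has $r_1<r_2$. Let $\varphi$ be tame, with $\varphi(\theta,\tau)=o(\tau)$ as $\tau\to\infty$ for each $\theta$. If the prior is multiplied by $e^{-\varphi}$, the tail of $W$ under the new posterior is regularly varying with index $-r_1$.*

For example, let $\nu$ be proper and $r_1<\infty$. Half-normal and exponential priors on $\sigma$ are obtained from a half-$t$ prior with $\alpha$ so large that $r_2>r_1$. Log-normal priors are obtained from $\ell=\tau^\alpha(1+\tau)^{-2\alpha}$ with large $\alpha$. In each case $\varphi$ is the logarithm of the ratio of the two densities plus a sufficiently large constant.

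## 4. The Bayesian linear model

Let $\mu(\theta)=X\theta$, where $X$ is $n\times k$ of rank $k$. We consider the two priors of [5], allowing an arbitrary measure in the first.

**(P)** $\theta\sim\nu$, a probability measure, independently of $\sigma^2\sim IG(\alpha,\beta)$.

**(F)** $\pi(\theta,\sigma^2)\propto1/\sigma^2$, with $\mathrm{RSS}>0$. Here $\nu$ is Lebesgue measure and $\alpha=b=0$.

Under (P) the rank condition costs no generality. For any other design, one passes to a basis of the column space and to the induced prior. Under both priors $f=\tau^a$ with $a=n/2+\alpha$. We have $r_2=(n+2\alpha)/I$ under (P). Under (F) the posterior of $\tau$ is gamma with shape $(n-k)/2$, so $r_2=(n-k)/I$.

Let $X_{\mathcal I}^T$ contain the deleted rows of $X$, let $e_{\mathcal I}$ contain their least squares residuals, and let RSS be the residual sum of squares of the full fit. Put $H_{\mathcal I}=X_{\mathcal I}^T(X^TX)^{-1}X_{\mathcal I}$ and

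$$s_0=\mathrm{RSS}+2b,\qquad \lambda=\lambda_{\max}(H_{\mathcal I}),\qquad \bar\lambda=\lambda_{\max}\big(H_{\mathcal I}+e_{\mathcal I}e_{\mathcal I}^T/s_0\big).$$

Let $d(r)\ge0$ be the multiplicity of $1/r$ as an eigenvalue of $H_{\mathcal I}$. With $\dagger$ denoting the Moore–Penrose inverse, define

$$A_r=X^TX-rX_{\mathcal I}X_{\mathcal I}^T,\qquad q(r)=s_0-r\,e_{\mathcal I}^T(\mathbf I-rH_{\mathcal I})^{\dagger}e_{\mathcal I}.$$

The next lemma extends the completion of the square in [5] to singular $A_r$.

**Lemma 4.1.** *If $\nu$ has full support, then $r_1=1/\bar\lambda$. For finite $r\in(0,r_1]$, the matrix $A_r$ is positive semidefinite with a kernel of dimension $d(r)$. Also $q(r)\ge0$, and for some $\theta_r$,*

$$2(S-rD)=q(r)+(\theta-\theta_r)^TA_r(\theta-\theta_r).\tag{4.1}$$

*If $d(r)=0$, then $q(r)=0$ exactly when $r=r_1$.*

When $\bar\lambda>\lambda$ we write $\theta^*=\theta_{r_1}=A_{r_1}^{-1}(X^Ty-r_1X_{\mathcal I}y_{\mathcal I})$. The inequality $\bar\lambda>\lambda$ can fail only if $e_{\mathcal I}$ is orthogonal to the leading eigenspace of $H_{\mathcal I}$.

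**Theorem 4.1.** *(i) Under (P), for every $\nu$, the tail of $W$ is regularly varying with index $-r^*$. It is given by (3.1) if $r_1<r_2$ and by (3.2) otherwise. For $r>0$, the moment $EW^r$ is finite if and only if $r<r_2$ and one of the following holds:*

$$(a)\ \ r<r_1;\qquad\qquad(b)\ \ r=r_1\ \text{ and }\ \int(S-rD)^{-(a-cr)}\,d\nu<\infty.$$

*(ii) Under (P), suppose that $\nu$ has full support, $r_1<r_2$ and $\bar\lambda>\lambda$. Suppose that near $\theta^*$ the measure $\nu$ has a continuous positive density $\pi_1$. With $\gamma=(n+2\alpha-k-r_1I)/2$,*

$$P(W>t)\sim\frac{(2\pi)^{k/2}\,\pi_1(\theta^*)}{Z\,r_1\,(\det A_{r_1})^{1/2}\,D(\theta^*)^{\gamma}}\;t^{-r_1}(\log t)^{\gamma-1}.\tag{4.2}$$

*In particular, $EW^{r_1}<\infty$ if and only if $n+2\alpha<k+r_1I$.*

*(iii) Under (F), for every design and data set,*

$$P(W>t)\sim C\,t^{-r^*}(\log t)^{\kappa+d(r^*)/2-1},$$

*where*

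$$\kappa=\begin{cases}1,& r^*=r_2,\\ (n-k-r^*I)/2,& r^*<r_2,\ q(r^*)=0,\\ 0,& r^*<r_2,\ q(r^*)>0.\end{cases}$$

*For $r>0$, the moment $EW^r$ is finite if and only if $r<r^*$.*

*Remark* 4.1. The leverage and residual conditions of [5] together say that $r<1/\bar\lambda$, and the sample size condition says that $r<r_2$. Thus Theorem 4.1 contains Theorem 3.1 of [5], in which the value of $r^*$ for densities with full support is implicit. For $b=0$, the matrix defining $\bar\lambda$ is a block of the hat matrix of $(X,y)$, the augmented design used in [2].

*Remark* 4.2. Let $\nu$ have full support. By (4.1), the integral in (b) is finite whenever $q(r_1)>0$. If $q(r_1)=0$, it is finite exactly when the distance from $\theta$ to $\theta_{r_1}+\ker A_{r_1}$ has a finite prior moment of order $-(n+2\alpha-r_1I)$. If the model has an intercept, then $\bar\lambda\ge I/n$, so $r_1<r_2$ always holds under (P).

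**Example 4.1.** Consider a one-way layout with $k\ge3$ groups of two observations and $\mathrm{RSS}>0$. Delete an observation that equals the other member of its group. Its leverage is $1/2$, so the second moment is not covered by [5]. Here $r^*=r_1=2$, $d(2)=1$ and $q(2)=s_0>0$. The variance of $W$ is finite under (P) for every $\nu$ with full support. Under (F) it is infinite, and $P(W>t)\sim Ct^{-2}(\log t)^{-1/2}$.

**Example 4.2.** The factor multiplying $t^{-r^*}$ need not be a power of $\log t$. Under (P), suppose that $\mu$ has a normal prior with nonsingular covariance $\Sigma$. This occurs with a normal prior on the coefficients and a design of rank $n$. Delete case $i$ and put $\omega=(\Sigma^{-1})_{ii}$. Then

$$P(W>t)=t^{-1}\exp\big\{-(2+o(1))\sqrt{b\,\omega\log t}\,\big\}.\tag{4.3}$$

With known variance, sufficiently strong shrinkage gives the weights a finite variance [14]. With unknown variance, shrinkage affects only the slowly varying factor in (4.3).

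## 5. Limit theorems

Let $z_m=(\theta_m,\tau_m)$, $m=1,\ldots,M$, be posterior draws with weights $w_m$ and average weight $\bar w$. Since $\mathrm{CPO}=(2\pi)^{-I/2}/EW$, its estimator is $(2\pi)^{-I/2}/\bar w$. We allow two sampling schemes.

1. The draws are independent.
2. The prior is a proper $\nu$ with an independent inverse gamma variance, and $\mu$ is arbitrary. The draws come from the Gibbs sampler that generates $\theta_m$ given $\tau_{m-1}$ and then $\tau_m$ given $\theta_m$, from any starting value.

The appendix shows that this Gibbs sampler is uniformly ergodic. If $EW^2<\infty$, the usual central limit theorem therefore holds under both schemes [15]. We treat the remaining case, assuming $EW<\infty$ so that the case-deleted posterior is proper.

**Theorem 5.1.** *Suppose that the tail of $W$ is regularly varying, as established in Sections 3 and 4, and that $EW<\infty=EW^2$. Then $1\le r^*\le2$. Choose $B_M\to\infty$ so that*

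$$M\,P(W>B_M)\to1\quad\text{if }r^*<2,\qquad M\,E[W^2;W\le B_M]/B_M^2\to1\quad\text{if }r^*=2.$$

*The following statements hold under either sampling scheme.*

*(i) If $r^*>1$, then $M(\bar w-EW)/B_M$ converges in law to a variable $\xi$. This variable is standard normal if $r^*=2$. Otherwise it is stable, with characteristic function*

$$s\mapsto\exp\int_0^\infty(e^{isx}-1-isx)\,r^*x^{-r^*-1}\,dx.$$

*(ii) If $r^*>1$, then $M(\bar w-EW)/\{\sum_m(w_m-\bar w)^2\}^{1/2}$ has a limit law that depends only on $r^*$. It is standard normal if $r^*=2$.*

*(iii) If $r^*=1$, then $M(\bar w-E[W;W\le B_M])/B_M$ has a stable limit of index one, and*

$$\frac{EW-\bar w}{E[W;W>B_M]}\longrightarrow1\quad\text{in probability}.$$

Thus $\bar w$ satisfies a central limit theorem precisely when $r^*\ge2$, a condition weaker than finite variance. The next result treats the estimator $\hat g=\sum_mw_mg(\theta_m)/\sum_mw_m$ of the case-deleted mean $\bar g=E[Wg]/EW$.

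**Corollary 5.1.** *Under (P) or (F), suppose that $\nu$ has full support, $\bar\lambda>\lambda$, $1<r_1<r_2$ and $EW^2=\infty$. Let $g$ be measurable and continuous at $\theta^*$, with $E|\sigma^Ig(\theta)|^r<\infty$ for some $r>r_1$. Then*

$$\frac M{B_M}(\hat g-\bar g)\ \Longrightarrow\ \frac{g(\theta^*)-\bar g}{EW}\,\xi.$$

*For finitely many such functions the convergence is joint, with the same $\xi$.*

In particular, when the coordinates of $\theta$ satisfy the moment condition, the error in the estimated coefficient vector lies asymptotically along the single direction $\theta^*-\bar\theta$.

### 5.1. Examples

In Example 4.1 under (F), $E[W^2;W\le t]\sim C(\log t)^{1/2}$. With independent draws, the CPO estimator is asymptotically normal with error of order $M^{-1/2}(\log M)^{1/4}$. The ordinary Studentized interval is asymptotically valid, although the variance is infinite.

In Example 4.2, $\log B_M\sim\log M$. Integrating (4.3) and applying Theorem 5.1(iii), we find that the CPO is overestimated with probability tending to one. The relative error is

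$$\exp\big\{-(2+o_P(1))\sqrt{b\,\omega\log M}\,\big\},$$

which tends to zero more slowly than every negative power of $M$.

## 6. Conclusions

In normal models with an inverse gamma variance, case-deletion weights have a Pareto-type tail for every proper prior on the mean. The support of that prior determines $r_1$, and its finer features enter only through the slowly varying factor. This factor decides the boundary moments and the exact rate of convergence of the estimators.

The results have limits. When $\nu$ is infinite and $r_2\le r_1$, we have treated only the prior (F). Variance priors with bounded support, and those that are thin-tailed at zero in the sense of [5], lie outside our assumptions. Finally, the formulas are asymptotic. The exponent $\gamma$ in (4.2) can be large, and we make no claim that a Pareto shape fitted to a moderate number of draws is close to $1/r^*$.

# APPENDIX

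### Proof of Lemma 2.1

On $\{R\ge\rho\}$ we have $S-rD\ge\epsilon S$, where $\epsilon=1-r/\rho$. Rescaling $\tau$ and using the tameness of $f$,

$$\int f(\theta,\tau)\tau^{j-cr}e^{-\epsilon\tau S}\frac{d\tau}\tau\le\epsilon^{cr-j-K}\int f(\theta,\tau)\tau^{j-cr}e^{-\tau S}\frac{d\tau}\tau.$$

Integration against $h\,d\nu$ gives the inequality, and hence $EW^r<\infty$ for $r<\min(r_1,r_2)$.

If $r>r_1$, then $S-rD<0$ on a set of positive $\nu$-measure. There the integral over $\tau$ diverges, because $f(\theta,\tau)\ge\tau^{-K}f(\theta,1)$ for $\tau\ge1$. If $r>r_2$, the moment is infinite because $W\ge\tau^{-c}$. □

The following lemma is used when large values of $\sigma$ determine the tail. For $r>0$ put $\chi(x)=e^{-rx}1(x>0)$, so that

$$t^rP(W>t)=E[W^r\chi(\log W-u)],\qquad u=\log t.\tag{A.1}$$

**Lemma A.1.** *For vectors $\zeta_0,\zeta$, let $\Lambda(v)=-cv+\frac12|e^{v/2}\zeta_0-\zeta|^2$. Let $h:\mathbb R\to[0,1]$ be measurable, with limit $h_0$ at $-\infty$. Then $\int h(v)\chi(\Lambda(v)-u)\,dv$ tends to $h_0/(cr)$ as $u\to\infty$. For all $u$ it is at most $C(1+|\zeta|)$, where $C$ depends only on $c$ and $r$.*

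*Proof.* If $\zeta_0=0$, then $\Lambda$ is linear and both claims follow by substitution. Otherwise put $x=e^{v/2}|\zeta_0|$. Then $\Lambda'=-c+(x^2-\zeta_1x)/2$ for a number $\zeta_1$ with $|\zeta_1|\le|\zeta|$. Hence

$$\Lambda'\le-c/2\ \text{ for }x\le x_-=\frac{\min(1,c)}{1+|\zeta|},\qquad \Lambda'\ge c\ \text{ for }x\ge x_+=|\zeta|+2\sqrt c.$$

The intermediate interval of $v$ has length $2\log(x_+/x_-)\le C(1+|\zeta|)$. It contributes at most its length, and it contributes nothing for large $u$.

On each outer interval, the substitution $z=\Lambda(v)-u$ gives an integral of $e^{-rz}h(v)/|\Lambda'(v)|$ over a subset of $(0,\infty)$. This is at most $2/(cr)$, and the subset is all of $(0,\infty)$ for large $u$. Fix $z$ and let $u\to\infty$. On the left interval $v\to-\infty$ and $\Lambda'\to-c$. On the right interval $\Lambda'\to\infty$. Dominated convergence completes the proof. □

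### Proof of Theorem 3.1

**Part (i).** On $\{R\le\rho\}$ we have $D>0$. Define there

$$J_u=u^{-1}f(\theta,u/D)(u/D)^{-cR}e^{-uR},\qquad f_1=f(\theta,1/D),$$

and let $T(u)=\int_{R\le\rho}J_u\,d\nu$. Call a quantity *negligible* if it is $O(e^{-(r_1+\delta)u})$ for some $\delta>0$. Fix $\epsilon>0$ with $r_1+\epsilon<\rho$ and $c\epsilon\le1/4$, and put

$$G_u=\{\theta:R\le r_1+\epsilon,\ |\log D|\le\epsilon u\}.$$

*Step 1: the integral is concentrated on $G_u$.* Choose $\rho'\in(\rho,r_2)$, so that $E(1+\tau^{-c\rho'})<\infty$. Restrict this expectation to $R\le\rho$ and $1/D\le\tau\le2/D$. There $\tau S\le2\rho$ and $f\ge2^{-K}f_1$, so

$$\int_{R\le\rho}f_1\,(1+D^{c\rho'})\,d\nu<\infty.\tag{A.2}$$

By tameness, with $K'=K+c\rho+1$ and $u\ge1$,

$$u^{-K'}f_1D^{cR}e^{-uR}\le J_u\le u^{K'}f_1D^{cR}e^{-uR}.\tag{A.3}$$

Thus $T(u)$ is finite. Since $\nu(R\le r_1+\delta)>0$ for every $\delta>0$, we also have $T(u)=e^{-(r_1+o(1))u}$. Every negligible quantity is therefore $o(T(u))$.

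By (A.2) and (A.3), the set $\{R>r_1+\epsilon\}$ makes a negligible contribution to $T(u)$. So does $\{|\log D|>\epsilon u\}$. Indeed, on that set $1\le R\le\rho$ implies $D^{cR}\le e^{-\delta u}(1+D^{c\rho'})$ with $\delta=c\epsilon\min(1,\rho'-\rho)$.

*Step 2: the probability is concentrated on $G_u$.* We claim that $P(\log W>u)$ changes by a negligible amount when we add the restrictions

$$\theta\in G_u,\qquad u/2\le\tau D\le3u.\tag{A.4}$$

First, $P(\log W>u,\ R>r_1+\epsilon)$ is negligible, by Markov's inequality and Lemma 2.1 with $r=r_1+\epsilon/2$.

Next choose $j\in(0,c/2)$ with $cr_1+j<cr_2$. For $r\in(1/2,r_1)$ we have $0<cr\pm j<cr_2$, so Lemma 2.1 gives $E[W^r(\tau^j+\tau^{-j})]<\infty$. Hence

$$P(\log W>u,\ |\log\tau|>\epsilon u/2)=O(e^{-ru-j\epsilon u/2}),\qquad P(\log W>2u)=O(e^{-2ru}).$$

Both are negligible if $r$ is close enough to $r_1$. On the remaining event, $\tau D=\log W+c\log\tau$ lies in $[u/2,3u]$. Also $|\log D|\le\epsilon u/2+\log(3u)\le\epsilon u$ for large $u$. This proves the claim.

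*Step 3: integration over $\tau$.* Let $\theta\in G_u$ and $x=\tau D$, so that

$$\log W=x-c\log x+c\log D.$$

For large $u$, this is increasing in $x\ge u/2$. It is below $u$ at $x=(1-2c\epsilon)u$ and above $u$ at $x=(1+2c\epsilon)u$. It therefore equals $u$ at a unique $x_u\ge u/2$, and $|x_u/u-1|\le2c\epsilon$.

On $[u/2,3u]$ the function $\log\{f(\theta,x/D)/x\}$ has Lipschitz constant at most $2(K+1)/u$. Thus, uniformly on $G_u$,

$$\int_{x_u}^{3u}f(\theta,x/D)e^{-Rx}\frac{dx}x=(1+o(1))\frac{f(\theta,x_u/D)\,e^{-Rx_u}}{R\,x_u}.$$

The equation for $x_u$ gives $e^{-Rx_u}=e^{-uR}(x_u/D)^{-cR}$. By tameness, the right side is therefore $\{1+O(\epsilon)+o(1)\}J_u/r_1$, where the constant in $O(\epsilon)$ depends only on $K$, $c$ and $\rho$. Integrate over $G_u$ and apply Steps 1 and 2. Letting $u\to\infty$ and then $\epsilon\to0$ proves (3.1).

*Step 4: regular variation.* For fixed $s$, we have $J_{u+s}/J_u=e^{-sR}(1+o(1))$ uniformly on $\{R\le\rho\}$. For every $\epsilon>0$, the contribution of $\{R>r_1+\epsilon\}$ is negligible. Hence $T(u+s)/T(u)\to e^{-r_1s}$.

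**Part (ii).** Only $\tau<1$ matters for the finiteness of $E\tau^{-cr}$. We have $f\le C\tau^a$, and $fe^{-\tau S}\sim\tau^a$ as $\tau\to0$ for each $\theta$. The expectation is thus finite exactly when $cr<a$.

Now let $r=r_2\le r_1$ and $v=\log\tau$. By (A.1),

$$t^rP(W>t)=Z^{-1}\iint\tau^{-\alpha}\ell(\theta,\tau)\,e^{-\tau(S-rD)}\,\chi(De^v-cv-u)\,dv\,d\nu.$$

Since $S-rD\ge0$ almost everywhere, the factor preceding $\chi$ is bounded and tends to one as $v\to-\infty$. Apply Lemma A.1 with $\zeta=0$ and $|\zeta_0|^2=2D$. Dominated convergence in $\theta$ gives the limit $1/(crZ)=1/(aZ)$. □

### Proof of Corollary 3.1

Keep $P$ for the original posterior, and let $K$ be a tameness constant for both $f$ and $\varphi$. The new tail is proportional to $\tilde T(u)=E[e^{-\varphi};\log W>u]$.

Fix $\delta>0$ and a point $\theta$ with $R\le r_1+\delta$. For large $u$, the interval $(1+\delta)u\le\tau D\le(1+2\delta)u$ lies in $\{\log W>u\}$. Since $\varphi=o(\tau)$, it contributes at least $\exp\{-(r_1+\delta)(1+2\delta)u-o(u)\}$ to the integral over $\tau$. Fatou's lemma and $\delta\to0$ give $\tilde T(u)\ge e^{-(r_1+o(1))u}$. Negligible terms can again be discarded.

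Fix $s>0$. In both $\tilde T(u)$ and $\tilde T(u+s)$ we may impose (A.4). We may also require $\varphi(\theta,u/D)\le\epsilon u$. Where this fails, $e^{-\varphi}\le\exp(-3^{-K}\epsilon u)$ on (A.4), while $P(\log W>u)=e^{-(r_1+o(1))u}$.

For the remaining $\theta$, the function $x\mapsto\varphi(\theta,x/D)$ has Lipschitz constant at most $2K3^K\epsilon$ on $[u/2,3u]$. For large $u$, the integrand in $x$ therefore has the form $\exp\{-r_1x+\psi(x)\}$, where $\psi$ has Lipschitz constant $O(\epsilon)$. The two integrals run from $x_u$ and from $x_{u+s}$ to $3u$. Moreover $x_{u+s}-x_u\to s$ uniformly, because $\partial\log W/\partial x=1-c/x$. Their ratio is thus $e^{-r_1s}\{1+O(\epsilon)+o(1)\}$ uniformly. Integrate over $\theta$, let $u\to\infty$, and then let $\epsilon\to0$. □

### Proof of Lemma 4.1

Let $\hat\theta$ be the least squares estimate. Put $\eta=(X^TX)^{1/2}(\theta-\hat\theta)$ and $U=X_{\mathcal I}^T(X^TX)^{-1/2}$. Then $UU^T=H_{\mathcal I}$, and

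$$2S=s_0+|\eta|^2,\qquad 2D=|e_{\mathcal I}-U\eta|^2.\tag{A.5}$$

With $B=(e_{\mathcal I}/\sqrt{s_0},\,-U)$, the ratio $D/S$ is the Rayleigh quotient of $B^TB$ at $(\sqrt{s_0},\eta)$. Multiples of these vectors are dense. Hence $\sup D/S=\lambda_{\max}(BB^T)=\bar\lambda$, and continuity and full support give $r_1=1/\bar\lambda$.

For $r\le r_1$ the quadratic $2(S-rD)$ is nonnegative. In singular vector coordinates for $U$, each positive eigenvalue $\lambda_j$ of $H_{\mathcal I}$ contributes $\eta_j^2-r(e_j-\sqrt{\lambda_j}\,\eta_j)^2$, and $r\lambda_j\le1$. If $r\lambda_j<1$, the minimum of this term is $-re_j^2/(1-r\lambda_j)$. If $r\lambda_j=1$, boundedness below forces $e_j=0$, and the term vanishes identically. A zero eigenvalue contributes $-re_j^2$, and each coordinate in $\ker U$ contributes its square. This proves (4.1) and the claims about $A_r$ and the sign of $q(r)$.

Finally, let $d(r)=0$. If $q(r)=0$, then $R(\theta_r)=r$, so $r=r_1$. If $q(r)>0$, then (4.1) gives $S-rD\ge\epsilon S$ for some $\epsilon>0$, so $r<r_1$. □

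### Proof of Theorem 4.1

**Part (i).** The tail statements follow from Theorem 3.1, and Lemma 2.1 covers $r>r_1$. Let $r\le r_1$. The integral $\int\tau^{a-cr}e^{-\tau(S-rD)}d\tau/\tau$ diverges if $r\ge r_2$. Otherwise it equals $\Gamma(a-cr)(S-rD)^{-(a-cr)}$, interpreted as infinity where $S=rD$. If $r<r_1$, this is bounded almost everywhere, since $S-rD\ge(1-r/r_1)b$.

**Part (ii).** By Lemma 4.1, $D(\theta^*)=S(\theta^*)/r_1>0$ and

$$R-r_1=\frac{(\theta-\theta^*)^TA_{r_1}(\theta-\theta^*)}{2D}\ge\frac{|\theta-\theta^*|^2}{C(1+|\theta-\theta^*|^2)}.\tag{A.6}$$

So $\{R\le\rho\}$ shrinks to $\theta^*$ as $\rho\downarrow r_1$, and $R$ has Hessian $A_{r_1}/D(\theta^*)$ at its unique minimum $\theta^*$. The integrand in (3.1) is

$$u^{a-cr_1}e^{-r_1u}\,D^{cR-a}\exp\{-(u+c\log u)(R-r_1)\}.$$

Take $\rho$ close to $r_1$. Laplace's method, with large parameter $u+c\log u\sim u$, gives (4.2). The moment of order $r_1$ is finite exactly when $\int^\infty u^{\gamma-1}du<\infty$.

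**Part (iii).** Write $r=r^*$, $d=d(r)$, $q=q(r)$ and $a_0=(n-k)/2=cr_2$. Use the coordinates (A.5), in which $f=\tau^{a_0+k/2}$.

*The case $d=0$.* If $r<r_2$, then $r=r_1$ and $q=0$. The calculation in part (ii) applies with $\gamma=a_0-cr=\kappa>0$.

If $r=r_2$, let $\eta_r$ minimize $S-rD$. Substitute $\eta=\eta_r+z/\sqrt\tau$ and $v=\log\tau$ in (A.1). This gives

$$t^rP(W>t)=C\int e^{-z^T(\mathbf I-rU^TU)z/2}\int e^{-qe^v/2}\,\chi(\Lambda(v)-u)\,dv\,dz,$$

where $\Lambda$ is as in Lemma A.1, with $\zeta_0=e_{\mathcal I}-U\eta_r$ and $\zeta=Uz$. The matrix $\mathbf I-rU^TU$ is positive definite. By that lemma and dominated convergence, the expression has a finite positive limit.

*The case $d>0$.* Write $\eta=\eta'+\eta''$, with $\eta''\in\ker(\mathbf I-rU^TU)$ and $\eta'$ orthogonal to this kernel. By the proof of Lemma 4.1,

$$2S=s_0+|\eta'|^2+|\eta''|^2,\qquad 2D=|e_{\mathcal I}-U\eta'|^2+|\eta''|^2/r.$$

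Under the posterior, $G=\tau|\eta''|^2/2$ is a standard gamma variable with shape $d/2$, independent of $(\eta',\tau)$. Hence $W=e^{G/r}W'$, with $W'$ independent of $G$.

The variable $W'$ is the weight in a problem of the form (2.2) and (A.5), of dimension $k-d$ and with $f=\tau^{a_0+(k-d)/2}$. (If $k=d$, its measure is a point mass.) This problem has the same $r_2$ and $q$, and its quadratic form at $r$ is positive definite. As in Lemma 4.1, its first index equals $r$ if $q=0$ and exceeds $r$ if $q>0$.

If $\kappa=0$, Lemma 2.1 shows that $W'$ has a moment of order greater than $r$. Breiman's lemma [3] states that an independent nonnegative factor with such a moment multiplies a regularly varying tail of index $-r$, asymptotically, by its $r$th moment. Thus

$$P(W>t)\sim E[(W')^r]\,P(G>ru)\sim Ct^{-r}u^{d/2-1}.$$

If $\kappa>0$, the case $d=0$ gives $h(u):=e^{ru}P(\log W'>u)\sim Cu^{\kappa-1}$. Conditioning on $G$,

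$$t^rP(W>t)=\frac{r^{d/2}}{\Gamma(d/2)}\int_0^\infty x^{d/2-1}h(u-x)\,dx.$$

Since $h(v)\le e^{rv}$, the range $x>u-1$ contributes $O(u^{d/2-1})$. On the remaining range, $h(u-x)\le C(u-x)^{\kappa-1}$. Rescaling $x$ by $u$ and using dominated convergence shows that the integral is asymptotic to $Cu^{\kappa+d/2-1}$.

In every case $\kappa+d/2>0$, so $EW^{r^*}=\infty$. □

### Proof of Example 4.2

Put $\delta=\mu-y$, and let $\delta_{-i}$ omit coordinate $i$. Then $R-1=(2b+|\delta_{-i}|^2)/\delta_i^2$, so $r_1=1<r_2$. On $\{R\le\rho\}$ we have $D\ge b/\rho$ and $0<a-cR<a$. Formula (3.1) therefore gives

$$tP(W>t)\le Cu^a\int e^{-u(R-1)}d\nu.$$

Let $L$ be a large constant. The set $\{|\delta|>Lu^{1/4}\}$ has measure $O(e^{-L^2\sqrt u/C})$. Outside it, $|\delta_{-i}|>L^2$ implies $u(R-1)\ge L^2\sqrt u$. The remaining set has volume $O(u^{1/4})$, and the prior density on it is $\exp\{-\omega\delta_i^2/2+O(u^{1/4})\}$. The upper bound in (4.3) follows from

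$$2bu/\delta_i^2+\omega\delta_i^2/2\ge2\sqrt{b\omega u}.$$

For the lower bound, restrict (3.1) to $0\le\delta_i-(4bu/\omega)^{1/4}\le1$ and $|\delta_{-i}|\le u^{-1/4}$. The volume of this set is a constant times a power of $u$. On it, for large $u$, we have $R\le\rho$ and $u/D\ge1$. The product of $e^{-u(R-1)}$ and the prior density there is $\exp\{-2\sqrt{b\omega u}+O(u^{1/4})\}$. □

The next lemma transfers limit laws to the Gibbs sampler. Its proof is an application of the spectral method of [11], used for stable limits in [1]. General results in which a Markov chain has the same stable limit as independent draws are given in [4] and [8].

**Lemma A.2.** *The Gibbs sampler of Section 5 is uniformly ergodic, and in stationarity $\operatorname{Var}\sum_{m\le M}h(z_m)\le CM\,Eh^2$. Let $F_M$ be real measurable functions with $\sqrt M\sup_{W\le L}|F_M|\to0$ for every $L$. If $\sum_{m\le M}F_M(z_m)$ converges in law for independent draws, it has the same limit for the Gibbs sampler.*

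*Proof.* Given $\tau$, the law of $\theta$ is proportional to $e^{-\tau S}\nu(d\theta)$. This tilt is decreasing in $S$, so $P(S>L\mid\tau)\le\nu(S>L)$ for all $\tau$. The next precision is $G/S$, where $G$ is an independent standard gamma variable with shape $a$. The next weight is therefore at most $(S/G)^ce^G$. Writing $\mathcal K$ for the transition operator, we obtain

$$\epsilon_L:=\sup_z\mathcal K(z,\{W>L\})\to0\qquad(L\to\infty).$$

Choose $L$ with $\nu(S\le L)\ge1/2$. Since $S\ge b>0$, the next precision has density at least $b^a\tau^{a-1}e^{-L\tau}/\{2\Gamma(a)\}$ from every state. The following state depends only on this precision. Hence $\mathcal K^2$ satisfies Doeblin's condition, which gives uniform ergodicity.

Put $Qh=\mathcal Kh-Eh$. The powers of $Q$ decay geometrically in the supremum norm and are bounded in $L^1(P)$. By interpolation they decay geometrically in $L^2(P)$. This gives the variance bound.

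Fix $s$ and put $\phi_M=e^{isF_M}-1$. Convergence for independent draws implies $ME\phi_M\to\psi$, where $e^\psi$ is the limiting characteristic function at $s$ [6, Section XVII.1]. In particular, $\|\phi_M\|_2^2=-2\operatorname{Re}E\phi_M=O(1/M)$.

On bounded functions define $\mathcal K_Mh=\mathcal K(e^{isF_M}h)$. For every $L$ we have $\|\mathcal K_M-\mathcal K\|\le\sup_{W\le L}|\phi_M|+2\epsilon_L$, so this norm tends to zero. By perturbation of a simple isolated eigenvalue [9, Section IV.3], $\mathcal K_M$ has a simple eigenvalue $\varrho_M\to1$. Its spectral projection converges in norm to $h\mapsto Eh$, and the powers of the remaining part decay geometrically, uniformly for large $M$. We may thus choose an eigenfunction $v_M$ with $Ev_M=1$ and $v_M\to1$ uniformly.

The eigenvalue equation gives

$$\varrho_M=1+E(\phi_Mv_M),\qquad(\varrho_M-Q)(v_M-1)=Q(\phi_Mv_M).$$

For large $M$, the inverse of $\varrho_M-Q$ is uniformly bounded on $L^2(P)$. Splitting at $W=L$ and applying the conditional Cauchy–Schwarz inequality,

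$$\|v_M-1\|_2\le C\|\mathcal K(\phi_Mv_M)\|_2\le C\Big(\sup_{W\le L}|\phi_M|+\epsilon_L^{1/2}\|\phi_M\|_2\Big).$$

As $L$ is arbitrary, $\|v_M-1\|_2=o(M^{-1/2})$. Hence $\varrho_M=1+E\phi_M+o(1/M)$. From any initial state $z$, the characteristic function of the sum is

$$\mathcal K_M^M1(z)=\varrho_M^M(1+o(1))+o(1)\to e^\psi.\qquad\square$$

### Proof of Theorem 5.1

For independent draws we use the classical domain of attraction theorem [6, Section XVII.5]. A positive variable whose tail is regularly varying with index $-r^*$, $1\le r^*<2$, has a one-sided stable limit with the stated norming and centering. If $r^*=2$, its truncated second moment is slowly varying and the limit is normal. This gives (i) and the first claim of (iii).

For $1<r^*<2$, the pair

$$\Big(B_M^{-1}\sum_m(w_m-EW),\ \ B_M^{-2}\sum_mw_m^2\Big)$$

converges jointly to a law that depends only on $r^*$ and has a positive second coordinate [10]. For $r^*=2$, the second coordinate tends to one in probability. This is the weak law for a positive variable with slowly varying truncated mean [6, Section VII.7]. In all cases $M/B_M^2\to0$, so $M\bar w^2/B_M^2\to0$ in probability. Statement (ii) follows.

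For $r^*=1$, Karamata's theorem gives $E[W;W>t]/\{tP(W>t)\}\to\infty$. Thus $B_M/M=o(E[W;W>B_M])$, and the second claim of (iii) follows from the first.

For the Gibbs sampler, apply Lemma A.2 to $F_M=s_1(W-EW)/B_M+s_2W^2/B_M^2$ for arbitrary $s_1,s_2$ when $r^*>1$. When $r^*=1$, apply it to $F_M=(W-E[W;W\le B_M])/B_M$. The condition on $F_M$ holds because $\sqrt M/B_M\to0$. The preceding deductions are unchanged. □

### Proof of Corollary 5.1

Put $V=W\{g-g(\theta^*)\}$. Given $\epsilon>0$, use (A.6) to choose $\rho>r_1$ with $|g-g(\theta^*)|\le\epsilon$ on $\{R<\rho\}$. Lemma 2.1 gives $E[|V|^r;R\ge\rho]<\infty$ for some $r>r_1$. Hence

$$P(|V|>t)\le P(W>t/\epsilon)+O(t^{-r}).$$

By regular variation, and since $\epsilon$ is arbitrary, $P(|V|>t)=o(P(W>t))$.

Karamata's theorem and the choice of $B_M$ give

$$\int_{B_M}^\infty P(W>t)\,dt=O(B_M/M),\qquad\int_0^{B_M}tP(W>t)\,dt=O(B_M^2/M).$$

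The second integral tends to infinity. If $V'$ is $V$ clipped to $[-B_M,B_M]$, it follows that $E|V-V'|=o(B_M/M)$ and $E(V')^2=o(B_M^2/M)$. The inequalities of Markov and Chebyshev now give

$$\sum_m\{V(z_m)-EV\}=o_P(B_M).$$

For the Gibbs sampler this uses the variance bound in Lemma A.2. Any starting value is allowed, because Doeblin's condition couples the chain to a stationary copy in finite time.

Finally,

$$W(g-\bar g)=\{g(\theta^*)-\bar g\}(W-EW)+(V-EV).$$

Sum over the draws, divide by $B_M\bar w$, and use $\bar w\to EW$ together with Theorem 5.1(i). The same identity gives joint convergence. □

## References

[1] Aaronson, J. and Denker, M. (2001). Local limit theorems for partial sums of stationary sequences generated by Gibbs–Markov maps. *Stoch. Dyn.* **1** 193–237.

[2] Andrews, D. F. and Pregibon, D. (1978). Finding the outliers that matter. *J. Roy. Statist. Soc. Ser. B* **40** 85–93.

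[3] Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10** 323–331.

[4] El Machkouri, M., Jakubowski, A. and Volný, D. (2018). Stable limits for Markov chains via the Principle of Conditioning. arXiv:1808.04329.

[5] Epifani, I., MacEachern, S. N. and Peruggia, M. (2008). Case-deletion importance sampling estimators: Central limit theorems and related results. *Electron. J. Statist.* **2** 774–806.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[7] Geweke, J. (1989). Bayesian inference in econometric models using Monte Carlo integration. *Econometrica* **57** 1317–1339.

[8] Jara, M., Komorowski, T. and Olla, S. (2009). Limit theorems for additive functionals of a Markov chain. *Ann. Appl. Probab.* **19** 2270–2300.

[9] Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer, Berlin.

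[10] Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

[11] Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* **2** 378–406.

[12] Peruggia, M. (1997). On the variability of case-deletion importance sampling weights in the Bayesian linear model. *J. Amer. Statist. Assoc.* **92** 199–207.

[13] Pitt, M. K., Tran, M.-N., Scharth, M. and Kohn, R. (2013). On the existence of moments for high dimensional importance sampling. arXiv:1307.7975.

[14] Silva, L. and Zanella, G. (2022). Robust leave-one-out cross-validation for high-dimensional Bayesian models. arXiv:2209.09190.

[15] Tierney, L. (1994). Markov chains for exploring posterior distributions (with discussion). *Ann. Statist.* **22** 1701–1762.

[16] Vehtari, A. and Bockting, F. (2026). When can we trust Bayesian cross-validation computation? Diagnostics and new methods. arXiv:2611.41286.

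[17] Vehtari, A., Simpson, D., Gelman, A., Yao, Y. and Gabry, J. (2024). Pareto smoothed importance sampling. *J. Mach. Learn. Res.* **25**(72) 1–58.

[18] Wolpert, R. L. and Schmidler, S. C. (2012). α-stable limit laws for harmonic mean estimators of marginal likelihoods. *Statist. Sinica* **22** 1233–1251.
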